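# A RANDOMIZED PRECONDITIONED RELAXATION METHOD OF LINEAR COST FOR ELLIPTIC COMPLEMENTARITY PROBLEMS ON QUASI-UNIFORM MESHES IN THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a randomized projected relaxation method for the linear complementarity problem in which the preconditioner acts on the complementary variable, so that no sign condition on the right-hand side is needed. We apply it to piecewise linear finite element problems on a Lipschitz polyhedral domain in $\mathbb R^d$, with an operator that is uniformly coercive and bounded in $H^1$. From every feasible initial vector, the mean square $H^1$ error decreases at a rate independent of the mesh size, the right-hand side and the constraints. On quasi-uniform meshes with $n$ vertices and $d\ge3$, one iteration costs $O(n)$ operations, so reducing the error by a factor $\varepsilon$ costs $O(n\log(1/\varepsilon))$. For $d=2$, and for graded meshes, the cost has additional factors that depend on the number of mesh levels. The operator need not be symmetric or an M-matrix, and the constraints may be any nodewise convex sets whose projections have bounded cost.

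2020 *Mathematics Subject Classification.* 65F08, 65K15, 65N55, 90C33.

*Key words and phrases.* linear complementarity problem, obstacle problem, projected relaxation, multilevel preconditioner, optimal complexity.

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ and $f\in\mathbb R^n$. The linear complementarity problem (LCP) asks for $x\in\mathbb R^n$ with

$$x\ge0,\qquad r=Ax-f\ge0,\qquad x^Tr=0. \tag{1.1}$$

Many large instances come from obstacle, contact and free boundary problems. There $A$ discretizes an elliptic operator and is often an M-matrix [6]. The standard elementary solvers are projected relaxation [7, 11] and modulus-based splitting [2]. They slow down as the mesh is refined.

Preconditioning is the usual remedy for linear systems. Dai et al. [9] and Zhang [30] carried preconditioners in the tradition of Gunawardena et al. [15] and Kohno et al. [17] over to (1.1), by multiplying $A$ and $f$ from the left. This can change the solution [12], so the equivalence theorem of [30] assumes positive components of $f$. The gain is also limited: for the model problem, the preconditioned SSOR methods of [30] with relaxation parameter at most one need of order $h^{-2}$ sweeps, where $h$ is the mesh size (Theorem 4.6). The underlying question is whether preconditioning can do for (1.1) what it does for linear elliptic systems, namely reduce the error by a fixed factor in $O(n)$ operations for arbitrary data.

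Multigrid methods for (1.1) have been studied with this aim since the 1980s [4, 18, 22]; see the survey [14]. The global convergence estimates of Tai [28] and Badea [1] deteriorate logarithmically in two dimensions and like a power of $h$ in three. Park [25] recently proved sharp mesh-dependent bounds for these methods, including the three-dimensional case. The primal-dual active set method is mesh dependent as well [24].

Better bounds are known under further hypotheses. Schöberl [26] obtained optimal complexity for constraints on the boundary, and Loisel [21] obtained nearly linear cost under regularity assumptions. For graph Laplacians with $e$ edges and one-sided constraints, the randomized algorithm of Chen, Peng and Wang [5] takes $O(e\log^8n\log(1/\varepsilon))$ time. We know of no earlier $O(n\log(1/\varepsilon))$ bound that is uniform in the data when the constraints fill a three-dimensional domain.

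In this paper we prove such a bound for quasi-uniform meshes. The method is randomized, and the error is measured in mean square. We assume that the operator is coercive and bounded in $H^1$, with known bounds for the constants. The meshes need not be nested. No nondegeneracy or regularity of the contact set is required. The theorem also covers nonsymmetric systems, strongly monotone Lipschitz operators and nodewise convex terms (Theorem 4.5).

The idea is as follows. One step of the projection method with a multilevel preconditioner $P\approx A^{-1}$ is an LCP for $r$ whose matrix is a multiple of $P$. This matrix is as ill conditioned as $A$. After scaling, however, its smallest eigenvalue is at least one, and for $d\ge3$ its diagonal is bounded. These two quantities, and not the condition number, govern relaxation in random order. To reach linear cost, we relax whole blocks of nodes arranged like Cantor sets. They are thin enough that the diagonal blocks of $P$ stay bounded, and clustered enough that a multilevel update costs $O(1)$ per node.

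Several ingredients are known. A preconditioned projection with an inner iteration is used in [26], and relaxation of multipliers goes back to Hildreth [16]. The role of the diagonal in randomized relaxation appears in [20, 27]. Our inner iteration and its potential function are of the type used in [10, 31], and its implementation uses a device from [19]. The preconditioner is that of Bramble, Pasciak and Xu [3], on an auxiliary grid as in [13, 29]. What is new is the use of these tools on the multilevel multiplier problem, the choice of blocks, and the resulting complexity.

Section 2 fixes the notation and states the method. Section 3 proves convergence for a general preconditioner. Section 4 contains the complexity theorem and a comparison with preconditioned SSOR. Examples follow in Section 5 and concluding remarks in Section 6.

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $\|\cdot\|$ for the Euclidean and spectral norms. For a symmetric positive definite matrix $M$, put $\|x\|_M^2=\langle Mx,x\rangle$.

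We treat a problem more general than (1.1). Let $x=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^m$. Let $\varphi(x)=\sum_i\varphi_i(x_i)$, where each $\varphi_i$ is proper, convex and lower semicontinuous. Let $K$ be the closure of the domain of $\varphi$; its points are called *feasible*. Given $F:K\to\mathbb R^{mn}$, we seek $x^*\in K$ with

$$-F(x^*)\in\partial\varphi(x^*). \tag{2.1}$$

The LCP (1.1) is the case where $m=1$, $F(x)=Ax-f$ and each $\varphi_i$ is the indicator function of $[0,\infty)$.

**Definition.** For $\lambda>0$, $\operatorname{prox}_{\lambda\varphi_i}(y)$ is the unique point $\hat y$ with $y-\hat y\in\lambda\,\partial\varphi_i(\hat y)$. For the LCP it equals $y_+=\max\{y,0\}$.

Our preconditioners have the form

$$P=I+\Phi\Phi^T,\qquad B=P^{-1}, \tag{2.2}$$

where $\Phi$ is a real matrix with $mn$ rows. Every symmetric positive definite matrix has this form after multiplication by a scalar.

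**Lemma 2.1.** *For every $x$, $\ \|x\|_B^2=\min\{\|a\|^2+\|c\|^2:\ x=a+\Phi c\}$.*

*Proof.* The solution of least norm is $a=Bx$, $c=\Phi^TBx$. Its squared norm is $\langle PBx,Bx\rangle=\|x\|_B^2$. □

For $k\ge1$ and $\zeta\in2^{-k}\mathbb Z^d\cap(0,1)^d$, define the normalized hat function of level $k$ by

$$\psi_{k,\zeta}(y)=2^{k(d-2)/2}\prod_{j=1}^d\bigl(1-2^k|y_j-\zeta_j|\bigr)_+ .$$

The next lemma is the classical norm equivalence behind the optimality of the preconditioner of [3].

**Lemma 2.2** ([8, 23])**.** *There is a constant $C_d$ with the following properties. For every square summable family $c=(c_{k,\zeta})$, the series $u=\sum c_{k,\zeta}\psi_{k,\zeta}$ converges in $H^1_0((0,1)^d)$, and $\|u\|_{H^1}\le C_d\|c\|$. Every $u\in H_0^1((0,1)^d)$ has such a representation with $\|c\|\le C_d\|u\|_{H^1}$.*

Fix $\tau>0$. The *preconditioned problem* at $z\in K$ is to find $(x,s)$ with

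$$x=z+Ps,\qquad -(\tau F(z)+s)\in\tau\,\partial\varphi(x). \tag{2.3}$$

For (1.1), put $r=Az-f+s/\tau$. Then (2.3) becomes an LCP for $r$:

$$r\ge0,\qquad x=z+\tau P(r-Az+f)\ge0,\qquad x^Tr=0 .$$

We solve (2.3) approximately by relaxation. Partition $\{1,\dots,n\}$ into $b$ blocks. For a block $J$, let $x_J$ and $\Phi_J$ denote the corresponding components and rows. Choose $\nu\ge1$ with $\|\Phi_J\|\le\nu$ for all blocks, and put

$$\gamma=3\nu,\qquad \sigma=\frac1{\nu b}.$$

Let $T$ be a positive integer. All random choices below are independent.

**Method 2.3** (*preconditioned randomized relaxation, PRR*)**.**

1. Choose $z^0\in K$ and set $k=0$.
2. Set $z=z^k$, $g=\tau F(z)$, $s=0$ and $c=0$. Draw $t$ uniformly from $\{T,\dots,T+b-1\}$.
3. Perform the following *inner step* $t$ times.

   (a) Set $c:=(c+\sigma\Phi^Ts)/(1+\sigma)$.

   (b) Draw a block $J$ uniformly. For $i\in J$, compute
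   $$x_i=(z+s+\Phi c)_i,\qquad \hat x_i=\operatorname{prox}_{\gamma\tau\varphi_i}\bigl(x_i-\gamma(g_i+s_i)\bigr),\qquad \delta_i=(\hat x_i-x_i)/\gamma. \tag{2.4}$$

   (c) Set $s_J:=s_J+\delta_J$ and $c:=c+\nu^{-1}\Phi_J^T\delta_J$.
4. Perform (a) once more and compute $\hat x_i$ from (2.4) for all $i$. Set $z^{k+1}=\hat x$ and $k:=k+1$, and return to Step 2.

For the LCP, (2.4) is the familiar projected step $\hat x_i=(x_i-\gamma\tau r_i)_+$. Its correction is then spread by the preconditioner, partly at once in (c) and partly with a delay in (a). All iterates $z^k$ are feasible.

## 3. Convergence analysis for the PRR method

We first check that preconditioning preserves the solution, whatever the signs of the data.

**Theorem 3.1.** *For each $z\in K$, problem (2.3) has a unique solution $(\tilde z,\tilde s)$. The point $z$ solves (2.1) if and only if $\tilde z=z$.*

*Proof.* Eliminating $s=B(x-z)$ turns (2.3) into the optimality condition for minimizing the strongly convex function

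$$\tfrac12\|x-z+\tau PF(z)\|_B^2+\tau\varphi(x). \tag{3.1}$$

This gives existence and uniqueness. Finally, $\tilde z=z$ means $\tilde s=0$, and then (2.3) is (2.1). □

We now assume that there are constants $0<\alpha\le\Lambda$ such that, for all $x,y\in K$,

(H1) $\langle F(x)-F(y),x-y\rangle\ge\alpha\|x-y\|_B^2$;

(H2) $\|F(x)-F(y)\|_P\le\Lambda\|x-y\|_B$.

Put $\tau=\alpha/\Lambda^2$ and $q=(1-\alpha^2/\Lambda^2)^{1/2}$.

**Lemma 3.2.** *Under (H1) and (H2), problem (2.1) has a unique solution $x^*$, and $\|\tilde z-x^*\|_B\le q\|z-x^*\|_B$ for all $z\in K$.*

*Proof.* By (3.1), $\tilde z$ is the image of $z-\tau PF(z)$ under the proximal map of $\tau\varphi$ in the $B$-norm. That map is nonexpansive in this norm. For $z,z'\in K$,

$$\|z-z'-\tau P(F(z)-F(z'))\|_B^2\le(1-2\tau\alpha+\tau^2\Lambda^2)\|z-z'\|_B^2=q^2\|z-z'\|_B^2 .$$

Thus $z\mapsto\tilde z$ is a contraction of $K$. Apply Banach's fixed point theorem and Theorem 3.1. □

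The next estimate depends on $\Phi$ only through $\nu$. In particular, it does not involve the condition number of $P$.

**Lemma 3.3.** *Let $z^+$ be obtained from $z\in K$ by Steps 2–4. Then*

$$\mathbb E\|z^+-\tilde z\|_B^2\le54\nu^2e^{-T/(3\nu b)}\|z-\tilde z\|_B^2 .$$

*Proof.* At the start of an inner step, put

$$u=s-\tilde s,\qquad e=c-\Phi^T\tilde s,\qquad \Psi=\gamma\|u\|^2+\nu\|e\|^2 .$$

Let $e'$ be the value of $e$ after (a). For the analysis, define $x$, $\hat x$ and $\delta$ by (2.4) for all $i$. These vectors do not depend on the block about to be drawn, and $x-\tilde z=u+\Phi e'$.

In (a) we have $e'-e=\sigma(\Phi^Tu-e')$. Hence $\Psi$ changes by

$$
\begin{aligned}
\nu(\|e'\|^2-\|e\|^2)&=\frac2b\bigl(\langle\Phi e',u\rangle-\|e'\|^2\bigr)-\nu\|e'-e\|^2\\
&\le\frac1b\Bigl(2\langle\Phi e',u\rangle-\|e'\|^2-\tfrac12\|e\|^2\Bigr).
\end{aligned}\tag{3.2}
$$

Here we used $\nu\ge1/b$ and $\|e'\|^2+\|e'-e\|^2\ge\frac12\|e\|^2$.

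By (2.4), $-(g_i+s_i+\delta_i)\in\tau\,\partial\varphi_i(\hat x_i)$. Comparing with (2.3) and using the monotonicity of each $\partial\varphi_i$, we get, for every block $J$,

$$\langle u_J+\Phi_Je'+\gamma\delta_J,\ u_J+\delta_J\rangle\le0. \tag{3.3}$$

Since $\|\Phi_J\|\le\nu$, step (c) changes $\Psi$ by at most

$$2\gamma\langle u_J,\delta_J\rangle+2\langle\Phi_Je',\delta_J\rangle+(\gamma+\nu)\|\delta_J\|^2 .$$

Subtracting twice the left side of (3.3) can only increase this bound. The result is

$$
\begin{aligned}
&-2\|u_J\|^2-2\langle u_J,\delta_J\rangle-2\langle\Phi_Je',u_J\rangle-2\nu\|\delta_J\|^2\\
&\qquad\le-\|u_J\|^2-2\langle\Phi_Je',u_J\rangle-\nu\|\delta_J\|^2 .
\end{aligned}
$$

Average over the $b$ blocks and add (3.2). The terms $\langle\Phi e',u\rangle$ cancel. Indexing the quantities by the number $j$ of completed inner steps, we obtain

$$\mathbb E\Psi_{j+1}\le\mathbb E\Psi_j-\frac1b\,\mathbb ED_j,\qquad D=\|u\|^2+\tfrac12\|e\|^2+\|e'\|^2+\nu\|\delta\|^2. \tag{3.4}$$

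Here the inner steps are regarded as continued indefinitely, independently of $t$.

Since $D\ge\Psi/(3\nu)$, (3.4) gives $\mathbb E\Psi_T\le e^{-T/(3\nu b)}\Psi_0$. Summing (3.4) over $T\le j<T+b$ gives $\mathbb ED_t\le\mathbb E\Psi_T$ for the random index $t$.

Now $\hat x-\tilde z=(u+\gamma\delta)+\Phi e'$, so Lemma 2.1 yields

$$\|\hat x-\tilde z\|_B^2\le2\|u\|^2+18\nu^2\|\delta\|^2+\|e'\|^2\le18\nu D .$$

Finally, the initial values $s=0$ and $c=0$ give

$$\Psi_0\le3\nu\bigl(\|\tilde s\|^2+\|\Phi^T\tilde s\|^2\bigr)=3\nu\|\tilde s\|_P^2=3\nu\|\tilde z-z\|_B^2 .$$

Combining these bounds proves the lemma. □

**Theorem 3.4.** *Assume (H1) and (H2), and let $T=\lceil6\nu b\ln(30\nu/(1-q))\rceil$. For every $z^0\in K$, the PRR iterates satisfy*

$$\mathbb E\|z^k-x^*\|_B^2\le\rho^{2k}\|z^0-x^*\|_B^2,\qquad \rho=\frac{1+q}2<1 .$$

*Proof.* Fix $z\in K$. Lemma 3.2 gives $\|z-\tilde z\|_B\le2\|z-x^*\|_B$. Since $54/900<1/16$, Lemma 3.3 gives

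$$\bigl(\mathbb E\|z^+-\tilde z\|_B^2\bigr)^{1/2}\le\frac{1-q}2\|z-x^*\|_B .$$

By Minkowski's inequality and Lemma 3.2, $\mathbb E\|z^+-x^*\|_B^2\le\rho^2\|z-x^*\|_B^2$. Apply this conditionally on $z=z^k$ and use induction. □

## 4. Complexity and comparison results

Let $d\ge2$, and let $\Omega$ be a polyhedral Lipschitz domain, scaled so that $\overline\Omega\subset(0,1)^d$. We make three assumptions.

(H3) $\mathcal T$ is a conforming simplicial mesh of $\Omega$ with vertices $\xi_1,\dots,\xi_n$. For a fixed $\kappa>0$, each element $\Delta$, of diameter $h_\Delta$, contains a ball of diameter $\kappa h_\Delta$. Elements that touch have diameters within a factor $1/\kappa$ of each other.

We identify vectors with continuous piecewise linear functions $\Omega\to\mathbb R^m$, and regard $F(x)$ as a linear functional on these functions. Dirichlet vertices are retained as unknowns, with $\varphi_i$ the indicator function of the prescribed value.

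(H4) There are constants $\alpha_0,\Lambda_0>0$ such that, for all $x,y\in K$ and all $\eta$,

$$\langle F(x)-F(y),x-y\rangle\ge\alpha_0\|x-y\|_{H^1}^2,\qquad |\langle F(x)-F(y),\eta\rangle|\le\Lambda_0\|x-y\|_{H^1}\|\eta\|_{H^1}.$$

(H5) One evaluation of $F$ costs $O(n)$ operations. One evaluation of $\operatorname{prox}_{\lambda\varphi_i}$ costs $O(1)$, for any $\lambda>0$.

We count real arithmetic operations, comparisons, memory accesses and draws of a random integer. The mesh is *quasi-uniform* if all its element diameters are within a fixed factor of each other. Constants in $\lesssim$ and $\simeq$ depend only on $\Omega$ and $\kappa$, and also on this factor where quasi-uniformity is assumed.

We construct $\Phi$ for $m=1$. For general $m$, use $\Phi\otimes I_m$.

For $y\in\mathbb R^d$, let $h(y)$ be the distance in the maximum norm from $y$ to the second nearest vertex. The function $h$ is 1-Lipschitz in that norm and has a positive lower bound. Let $k_i\ge1$ be the largest integer with $h(\xi_i)\le3\cdot2^{-k_i}$, and put

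$$h_i=2^{-k_i},\qquad L=\max_ik_i .$$

A dyadic cube of level $k$ is a half-open cube of side $2^{-k}$ with corners in $2^{-k}\mathbb Z^d$. For each $i$, take the dyadic cubes of levels $0,\dots,k_i$ that contain $\xi_i$. Together these cubes form a tree $\mathcal Q$. Since $h(\xi_i)>h_i$, the cube of level $k_i$ containing $\xi_i$ contains no other vertex.

**Lemma 4.1.** *On each element $\Delta$ we have $h\simeq h_\Delta$. The tree $\mathcal Q$ has $O(n)$ cubes.*

*Proof.* Clearly $h\le h_\Delta$ on $\Delta$. Let $\chi$ be the piecewise linear function equal to one at the vertices of $\Delta$ and zero at all others. By (H3), $|\nabla\chi|\lesssim1/h_\Delta$. In a Lipschitz domain, path distance and Euclidean distance are comparable. Hence every other vertex is at distance $\gtrsim h_\Delta$ from $\Delta$. The edges of $\Delta$ also have length $\gtrsim h_\Delta$, so $h\gtrsim h_\Delta$ on $\Delta$.

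A cube $Q\in\mathcal Q$ of level $k$ contains a vertex $\xi$ with $h(\xi)\le3\cdot2^{-k}$. Let $U_Q$ be the part of $\Omega$ within distance $2^{-k}$ of $\xi$ in the maximum norm. Then $|U_Q|\gtrsim2^{-kd}$, and $h\le4\cdot2^{-k}$ on $U_Q$. The sets $U_Q$ of one level have bounded overlap. Therefore

$$\#\mathcal Q\lesssim\int_\Omega\ \sum_{k:\,2^{-k}\ge h(y)/4}2^{kd}\,dy\lesssim\int_\Omega h^{-d}\lesssim\#\mathcal T\lesssim n. \qquad\square$$

From now on we represent a finite element function $v$ by the scaled values

$$x_i=h_i^{(d-2)/2}v(\xi_i).$$

This scaling preserves the form of (2.1) and the assumptions (H4) and (H5). Lemma 4.1 and the inverse inequality give

$$\|v\|_{H^1(\Omega)}\lesssim\|x\|\simeq\|v/h\|_{L^2(\Omega)}. \tag{4.1}$$

We *keep* the hat function $\psi_{k,\zeta}$ if the cube $\zeta+2^{-k}[-2,2)^d$ contains at least two vertices, and *discard* it otherwise. Because $h$ is 1-Lipschitz,

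$$
\begin{aligned}
h&\le3\cdot2^{-k}&&\text{on the support of a kept hat of level }k,\\
h&\ge2^{-k}&&\text{on the support of a discarded hat of level }k.
\end{aligned}\tag{4.2}
$$

In particular, only finitely many hats are kept. Define $\Phi$, with one column for each kept hat, by

$$\Phi_{i,(k,\zeta)}=h_i^{(d-2)/2}\psi_{k,\zeta}(\xi_i). \tag{4.3}$$

**Lemma 4.2.** *With this $\Phi$ in (2.2), $\|x\|_B\simeq\|v\|_{H^1(\Omega)}$.*

*Proof.* Let $u=\sum c_{k,\zeta}\psi_{k,\zeta}$ be a combination of kept hats. Then $\Phi c$ represents the nodal interpolant $\mathcal Iu$. We first show that

$$\sum_\Delta h_\Delta^d\|\nabla u\|_{L^\infty(\Delta)}^2\lesssim\|c\|^2. \tag{4.4}$$

In each $\Delta$, choose a point $y$, on no face of a dyadic cube, where $|\nabla u|$ is at least half its essential supremum on $\Delta$. Let $R_\Delta$ be the dyadic cube containing $y$ whose side $\ell$ lies in $(h(y)/8,h(y)/4]$. On $R_\Delta$ we have $h\ge3\ell$. By (4.2), every kept hat that does not vanish on $R_\Delta$ has $2^{-k}\ge\ell$. Thus $u$ is multilinear on $R_\Delta$, and

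$$h_\Delta^d|\nabla u(y)|^2\lesssim\int_{R_\Delta}|\nabla u|^2 .$$

If $y'\in R_\Delta$, then $h_\Delta\simeq h(y')$, and $\Delta$ lies within distance $\lesssim h(y')$ of $y'$. Comparing volumes shows that $y'$ belongs to boundedly many $R_\Delta$. Summation and Lemma 2.2 prove (4.4).

On each element,

$$\|\nabla\mathcal Iu\|_{L^2(\Delta)}^2+h_\Delta^{-2}\|u-\mathcal Iu\|_{L^2(\Delta)}^2\lesssim h_\Delta^d\|\nabla u\|_{L^\infty(\Delta)}^2 .$$

Together with (4.4) and Lemma 2.2, this gives

$$\|\mathcal Iu\|_{H^1(\Omega)}+\|(u-\mathcal Iu)/h\|_{L^2(\Omega)}\lesssim\|c\|. \tag{4.5}$$

If $x=a+\Phi c$, then (4.1) and (4.5) give $\|v\|_{H^1}\lesssim\|a\|+\|c\|$. By Lemma 2.1, $\|v\|_{H^1}\lesssim\|x\|_B$.

For the converse, extend $v$ to a function in $H_0^1((0,1)^d)$ of comparable norm. Expand it by Lemma 2.2, with coefficients satisfying $\|c\|\lesssim\|v\|_{H^1(\Omega)}$. Let $u$ be the sum of the kept terms and $w_k$ the sum of the discarded terms of level $k$. Put $w=\sum_kw_k$. Then

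$$4^k\|w_k\|_{L^2}^2\lesssim\sum_\zeta c_{k,\zeta}^2 .$$

By (4.2), $w_k(y)=0$ unless $2^{-k}\le h(y)$. The Cauchy–Schwarz inequality therefore gives

$$w(y)^2\le\tfrac43h(y)^2\sum_k4^kw_k(y)^2,$$

so $\|w/h\|_{L^2}\lesssim\|c\|$.

On $\Omega$ we have $v-\mathcal Iu=w+(u-\mathcal Iu)$. By (4.1) and (4.5), the vector $a$ representing $v-\mathcal Iu$ satisfies $\|a\|\lesssim\|c\|$. Lemma 2.1 now gives $\|x\|_B\lesssim\|v\|_{H^1(\Omega)}$. □

For a block $J$, let $\mathcal Q_J$ be the subtree of $\mathcal Q$ formed by the cubes containing a vertex of $J$.

**Lemma 4.3.** *An inner step with block $J$ can be performed in $O(\#\mathcal Q_J)$ operations. Steps 2 and 4 cost $O(n)$ operations.*

*Proof.* By (4.2), the entry (4.3) vanishes unless $k\le k_i$ and $\zeta$ is a corner of the level $k$ cube containing $\xi_i$. After deleting zero columns, we may attach each column to the at most $2^d$ cubes of $\mathcal Q$ of its level that have $\zeta$ as a corner. By Lemma 4.1, there are $O(n)$ columns.

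To compute $\Phi_Jc$, traverse $\mathcal Q_J$ from the root. On a cube of level $k$, the sum of all terms of levels at most $k$ is a multilinear polynomial. It is obtained in $O(1)$ operations from the polynomial on the parent and the coefficients at the corners. Evaluation at the leaves gives $\Phi_Jc$. The transposed computation gives the nonzero entries of $\Phi_J^T\delta_J$ at the same cost. Traversing all of $\mathcal Q$ gives $\Phi c$ in $O(n)$ operations.

It remains to avoid a full vector update in (a). Store $c'=\Phi^Ts$, a vector $c''$ and a scalar $\theta$ such that $c=c'-\theta c''$. Initially $c'=c''=0$ and $\theta=1$. Step (a) is then just $\theta:=\theta/(1+\sigma)$. In step (c) we set

$$c':=c'+\Phi_J^T\delta_J,\qquad c'':=c''+\theta^{-1}(1-\nu^{-1})\Phi_J^T\delta_J. \qquad\square$$

With single vertices as blocks, an inner step costs $O(L)$. The following blocks remove this factor.

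**Lemma 4.4.** *Let the mesh be quasi-uniform. There is a partition into $b$ blocks such that*

$$b\max_J\#\mathcal Q_J\lesssim n,\qquad \max_J\|\Phi_J\|\lesssim\begin{cases}1,&d\ge3,\\ L,&d=2.\end{cases}$$

*Proof.* Here $h_i\simeq2^{-L}$ and $2^{Ld}\simeq n$. Each cube of level $L$ contains at most one vertex. Label that vertex by the position $(a_1,\dots,a_d)\in\{0,\dots,2^L-1\}^d$ of its cube. Number the binary digits of $a_1$ from $0$ to $L-1$, starting with the least significant. Put

$$E=\begin{cases}\{j:\ 0\le j<L,\ j\text{ even}\},&d\ge3,\\ \{j:\ 0\le j<\lceil\log_2L\rceil\},&d=2.\end{cases}$$

Two vertices belong to the same block if their labels differ only in digits of $a_1$ with positions in $E$. Thus $b\le2^{Ld-\#E}$.

Let $E_j$ be the number of elements of $E$ below $j$. A block meets at most $2^{\#E-E_j}$ cubes of level $L-j$, and it has at most $2^{E_j}$ vertices in each. Consequently

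$$\#\mathcal Q_J\le\sum_{j=0}^L2^{\#E-E_j}\lesssim2^{\#E}.$$

For $d\ge3$, the last inequality holds because $E_j=\lceil j/2\rceil$. For $d=2$, it holds because $E_j=\min\{j,\#E\}$ and $L\le2^{\#E}$. This proves the first assertion.

Let $\Phi_{J,j}$ consist of the columns of $\Phi_J$ of level $L-j$. Its entries are nonnegative and $\lesssim2^{-j(d-2)/2}$. Each row has at most $2^d$ nonzero entries, and each column has at most $2^d2^{E_j}$. The squared spectral norm is at most the product of the largest row sum and the largest column sum. Hence

$$\|\Phi_J\|^2\le\sum_{j=0}^{L-1}\|\Phi_{J,j}\|^2\lesssim\sum_{j=0}^{L-1}2^{E_j-j(d-2)} .$$

For $d\ge3$, the last sum is at most $\sqrt2\sum_{j\ge0}2^{-j/2}$. For $d=2$, it is at most $L\,2^{\#E}\le2L^2$. □

We can now prove the main result.

**Theorem 4.5.** *Assume (H3)–(H5), and use the preconditioner (4.3). The blocks and parameters of the PRR method can be chosen, depending only on the mesh, $\Omega$, $\kappa$, $\alpha_0$ and $\Lambda_0$, so that for every $z^0\in K$,*

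$$\mathbb E\|z^k-x^*\|_{H^1}^2\le C\rho^{2k}\|z^0-x^*\|_{H^1}^2. \tag{4.6}$$

*The constants $C$ and $\rho<1$ depend only on $\Omega$, $\kappa$, $\alpha_0$ and $\Lambda_0$. After a set-up that depends only on the mesh, one iteration has the following cost.*

| Mesh | $d\ge3$ | $d=2$ |
|---|---|---|
| quasi-uniform | $O(n)$ | $O(n\log n\log\log n)$ |
| any mesh satisfying (H3) | $O(nL)$ | $O(nL^{3/2}\log(2L))$ |

*The constants in the table depend in addition on $m$, on the constants in (H5) and, in the first row, on the quasi-uniformity factor.*

*In particular, for a quasi-uniform mesh, $d\ge3$ and $0<\varepsilon\le1/2$, the method reduces the root mean square $H^1$ error by the factor $\varepsilon$ in $O(n\log(1/\varepsilon))$ operations.*

*Proof.* The $P$-norm is dual to the $B$-norm. By Lemma 4.2, (H4) therefore implies (H1) and (H2), with $\alpha$ and $\Lambda$ depending only on $\Omega$, $\kappa$, $\alpha_0$ and $\Lambda_0$. Theorem 3.4 and Lemma 4.2 give (4.6).

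One iteration has at most $T+b=O(\nu b\log(2\nu))$ inner steps. By Lemma 4.3, its cost is

$$O\Bigl(n+\nu\log(2\nu)\,b\max_J\#\mathcal Q_J\Bigr).$$

For a quasi-uniform mesh, apply Lemma 4.4 and note that $L=O(\log n)$.

For any other mesh, take single vertices as blocks. Then $b=n$ and $\#\mathcal Q_J\le L+1$. The unnormalized hats of one level are nonnegative and sum to at most one, so

$$\|\Phi_{\{i\}}\|^2\le\sum_{k=1}^{k_i}2^{-(k_i-k)(d-2)} .$$

We may therefore take $\nu=\sqrt2$ for $d\ge3$ and $\nu=\sqrt L$ for $d=2$. □

**Remark.** By Markov's inequality, $O(\log(1/\varepsilon)+\log(1/p))$ iterations achieve the reduction $\varepsilon$ with probability at least $1-p$.

For a quasi-uniform mesh, the set-up also costs $O(n)$ if taking an integer part counts as one operation. Sort the vertices into a dyadic grid of width comparable to the mesh size, and count the vertices in all coarser cubes. Each $k_i$, and each decision to keep a hat, then requires only a bounded number of cubes. The blocks and their subtrees are read from the binary digits.

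We next compare with the methods of [30]. Let $S(\boldsymbol\alpha)$ have the entries $-\alpha_ia_{i,i+1}$ on its first superdiagonal and zeros elsewhere. Write

$$(I+S(\boldsymbol\alpha))A=\tilde D-\tilde L-\tilde U,\qquad \tilde f=(I+S(\boldsymbol\alpha))f,$$

where $\tilde D$ is diagonal and $\tilde L$, $\tilde U$ are strictly lower and upper triangular. After rearrangement, the method PSSOR II of [30] with parameter $w$ reads

$$z^{k+1}=\Bigl(\tilde D^{-1}\bigl[w\tilde Lz^{k+1}+\bigl((1-w)^2\tilde D+w(1-w)\tilde L+w(2-w)\tilde U\bigr)z^k+w(2-w)\tilde f\,\bigr]\Bigr)_+. \tag{4.7}$$

The method PSSOR I exchanges $\tilde L$ and $\tilde U$.

**Theorem 4.6.** *Let $d\ge2$, and let $A$ be the $(2d+1)$-point Dirichlet Laplacian on $n=N^d$ nodes, in lexicographic order and scaled to unit diagonal. Let $f=\mathbf 1$ be the vector of ones and let $z^0=0$. For all $0\le\alpha_i\le1$ and $0<w\le1$, both PSSOR methods need at least $c_dN^2$ sweeps to halve the error in the $A$-norm, where $c_d>0$ depends only on $d$. Their cost is thus at least of order $n^{1+2/d}$.*

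*Proof.* The entries of $S(\boldsymbol\alpha)$ lie in $[0,1/4]$. The matrices $\tilde L$ and $\tilde U$ are nonnegative, with row sums at most $\frac12+\frac18=\frac58$. The diagonal entries of $\tilde D$ are at least $15/16$, and the entries of $\tilde f$ lie in $[0,5/4]$. Moreover $(\tilde D-\tilde L-\tilde U)\mathbf 1\ge0$.

Hence, in each row of (4.7), the coefficients of $z^{k+1}$ and $z^k$ are nonnegative and have total at most one. Those of $z^{k+1}$ have total $\lambda\le2/3$. Put $M_k=\max_iz_i^k$. A row attaining $M_{k+1}$ gives

$$M_{k+1}\le\lambda M_{k+1}+(1-\lambda)M_k+\tfrac43 .$$

Thus $M_k\le4k$. The same argument applies to PSSOR I.

The solution is $x^*=A^{-1}\mathbf 1$, and

$$\|x^*\|_A\|x^*-z^k\|_A\ge\mathbf 1^T(x^*-z^k)\ge\|x^*\|_A^2-4kn .$$

Halving the error therefore requires $k\ge\|x^*\|_A^2/(8n)$. For the lowest sine eigenvector $\chi$ of $A$,

$$\|x^*\|_A^2\ge\frac{(\mathbf 1^T\chi)^2}{\chi^TA\chi}\ge c_d'\,nN^2$$

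with some $c_d'>0$. This completes the proof. □

## 5. Examples

We verify the assumptions of Theorem 4.5 for some standard problems. No numerical experiments are reported.

**Example 5.1** (*LCP with an M-matrix*)**.** Take a uniform grid of width $h$ on a cube, with its Kuhn triangulation. For grid functions $v$ and $\eta$, put

$$a(v,\eta)=h^{d-2}\sum_{\{i,j\}}\mu_{ij}(v_i-v_j)(\eta_i-\eta_j)+h^{d-1}\sum_{i\text{ interior}}\ \sum_{l=1}^d\beta_l(v_i-v_{i-e_l})\eta_i .$$

The first sum runs over the grid edges. The coefficients satisfy $1\le\mu_{ij}\le\bar\mu$, and $\bar\mu$ and the constants $\beta_l\ge0$ are fixed. Let $\langle F(v),\eta\rangle=a(v,\eta)-\sum_if_i\eta_i$. Impose $v_i\ge0$ at interior nodes and $v_i=0$ on the boundary. The interior rows form an LCP (1.1) with an M-matrix, which is nonsymmetric in general.

The symmetric sum is equivalent to the $H^1$ seminorm form. The second sum is bounded in $H^1$, and it is nonnegative when $\eta=v$ vanishes on the boundary. Hence (H4) holds uniformly in $h$, and (H3) and (H5) are clear.

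For $d=3$ and every $f$, the PRR method thus halves the root mean square error in $O(n)$ operations. The problem of Theorem 4.6 is, up to scaling, a special case, and there the PSSOR methods with $w\le1$ need at least of order $n^{5/3}$.

**Example 5.2** (*problems without M-matrix structure*)**.** Let $F$ come from $-\operatorname{div}(M(y)\nabla v)$ with Dirichlet boundary values, where $M$ is measurable, bounded and uniformly positive definite. Assumption (H4) holds on every mesh satisfying (H3), even when the stiffness matrix has positive off-diagonal entries. Once that matrix is assembled, Theorem 4.5 applies with arbitrary compatible lower and upper obstacles at the vertices.

The theorem also applies to the operator $-\Delta+I$ on $m$ components, with each nodal vector restricted to a simplex, as in multiphase models. By Korn's inequality, it applies to linear elasticity as well, with fixed uniformly elliptic coefficients and a fixed clamped part of the boundary of positive measure. Nodewise contact conditions and given friction are then included in the $\varphi_i$.

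## 6. Concluding remarks

Applying the preconditioner to the complementary variable preserves the solution of the LCP for every right-hand side. With a multilevel preconditioner and random relaxation on Cantor-type blocks, this gives the cost $O(n\log(1/\varepsilon))$ for uniformly elliptic problems on quasi-uniform meshes in dimension $d\ge3$. This is the order that multigrid attains for the corresponding linear systems.

The guarantee is probabilistic. The parameters require bounds for $\alpha$, $\Lambda$ and $\nu$, and the constants have not been optimized. We do not know whether a deterministic order of the blocks gives the same cost. It also remains open whether the additional factors in two dimensions and on graded meshes can be removed.

## References

[1] L. Badea, *Convergence rate of a Schwarz multilevel method for the constrained minimization of nonquadratic functionals*, SIAM J. Numer. Anal. **44** (2006), 449–477.

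[2] Z.-Z. Bai, *Modulus-based matrix splitting iteration methods for linear complementarity problems*, Numer. Linear Algebra Appl. **17** (2010), 917–933.

[3] J. H. Bramble, J. E. Pasciak, and J. Xu, *Parallel multilevel preconditioners*, Math. Comp. **55** (1990), 1–22.

[4] A. Brandt and C. W. Cryer, *Multigrid algorithms for the solution of linear complementarity problems arising from free boundary problems*, SIAM J. Sci. Statist. Comput. **4** (1983), 655–684.

[5] L. Chen, R. Peng, and D. Wang, *$\ell_2$-norm flow diffusion in near-linear time*, arXiv:2105.14629.

[6] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[7] C. W. Cryer, *The solution of a quadratic programming problem using systematic overrelaxation*, SIAM J. Control **9** (1971), 385–392.

[8] W. Dahmen and A. Kunoth, *Multilevel preconditioning*, Numer. Math. **63** (1992), 315–344.

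[9] P.-F. Dai, J.-C. Li, Y.-T. Li, and J. Bai, *A general preconditioner for linear complementarity problem with an M-matrix*, J. Comput. Appl. Math. **317** (2017), 100–112.

[10] A. Defazio, *A simple practical accelerated method for finite sums*, Advances in Neural Information Processing Systems **29**, 2016.

[11] M. Dehghan and M. Hajarian, *Convergence of SSOR methods for linear complementarity problems*, Oper. Res. Lett. **37** (2009), 219–223.

[12] S. A. Edalatpanah, *On the preconditioned projective iterative methods for the linear complementarity problems*, RAIRO Oper. Res. **54** (2020), 341–349.

[13] L. Grasedyck, L. Wang, and J. Xu, *A nearly optimal multigrid method for general unstructured grids*, Numer. Math. **134** (2016), 637–666.

[14] C. Gräser and R. Kornhuber, *Multigrid methods for obstacle problems*, J. Comput. Math. **27** (2009), 1–44.

[15] A. D. Gunawardena, S. K. Jain, and L. Snyder, *Modified iterative methods for consistent linear systems*, Linear Algebra Appl. **154/156** (1991), 123–143.

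[16] C. Hildreth, *A quadratic programming procedure*, Naval Res. Logist. Quart. **4** (1957), 79–85.

[17] T. Kohno, H. Kotakemori, H. Niki, and M. Usui, *Improving the modified Gauss–Seidel method for Z-matrices*, Linear Algebra Appl. **267** (1997), 113–123.

[18] R. Kornhuber, *Monotone multigrid methods for elliptic variational inequalities I*, Numer. Math. **69** (1994), 167–184.

[19] Y. T. Lee and A. Sidford, *Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems*, Proc. 54th IEEE Symposium on Foundations of Computer Science, 2013, 147–156.

[20] D. Leventhal and A. S. Lewis, *Randomized methods for linear constraints: convergence rates and conditioning*, Math. Oper. Res. **35** (2010), 641–654.

[21] S. Loisel, *Algorithm MGB to solve highly nonlinear elliptic PDEs in $\tilde O(n)$ FLOPS*, arXiv:2306.10183.

[22] J. Mandel, *A multilevel iterative method for symmetric, positive definite linear complementarity problems*, Appl. Math. Optim. **11** (1984), 77–95.

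[23] P. Oswald, *Multilevel Finite Element Approximation: Theory and Applications*, Teubner, Stuttgart, 1994.

[24] I. P. A. Papadopoulos and M. Hintermüller, *Mesh-dependent iteration count growth in primal-dual active set strategies*, arXiv:2607.26622.

[25] J. Park, *A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization*, arXiv:2612.49630.

[26] J. Schöberl, *Solving the Signorini problem on the basis of domain decomposition techniques*, Computing **60** (1998), 323–344.

[27] S. Shalev-Shwartz and T. Zhang, *Stochastic dual coordinate ascent methods for regularized loss minimization*, J. Mach. Learn. Res. **14** (2013), 567–599.

[28] X.-C. Tai, *Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities*, Numer. Math. **93** (2003), 755–786.

[29] J. Xu, *The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids*, Computing **56** (1996), 215–235.

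[30] D. Zhang, *Preconditioned SSOR methods for the linear complementarity problem with M-matrix*, Commun. Korean Math. Soc. **34** (2019), 657–670.

[31] Y. Zhang and L. Xiao, *Stochastic primal-dual coordinate method for regularized empirical risk minimization*, J. Mach. Learn. Res. **18** (2017), no. 84, 1–42.
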